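\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Projective Wishart distributions beyond the Gaussian case:\\ universality of the Fr\'echet mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chevallier proved that the sample covariance matrix of $n\geq d$ Gaussian vectors in dimension $d$, rescaled to determinant one, has the rescaled covariance as its affine-invariant Fr\'echet mean. We remove the Gaussian assumption, and with it all symmetry. Under a moment bound on quadratic forms and a small ball condition, the two matrices are at distance $O(\sqrt d\log^2 n/n)$ for every $n\geq d$, the square case included. The logarithms disappear when $n/d$ is large, and the rate $\sqrt d/n$ is optimal. For independent coordinates we compute the leading term of the difference. Finally, among laws with an exponential moment in dimension $d\geq3$, exact equality for all planar projections characterizes the elliptical laws, up to a sign or a phase.
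\end{abstract}

\noindent \textbf{keywords}: Wishart distributions, sample covariance matrices, Fr\'echet means, universality, expected characteristic polynomials.

\section{Introduction}

Let $X_n$ be the sum of the matrices $YY^*$ over $n$ independent copies of a random vector $Y$ of dimension $d$, and let $\Sigma=\E YY^*$. When $Y$ is a centered Gaussian vector, the law of $X_n$ rescaled to determinant one is the projective Wishart distribution of Chevallier \cite{Chevallier}. Theorem 1 of that paper states that its Fr\'echet mean, for the affine-invariant distance, is the multiple $\bar\Sigma$ of $\Sigma$ with determinant one.

The proof is a symmetry argument: the law is preserved by a group of isometries with a single fixed point. The computations of Smith \cite{Smith} and of Zhuang and Walden \cite{Zhuang} for unnormalized Wishart matrices also rest on symmetry, as do the results of Chen \cite{Chen} for radial laws. For a general vector $Y$ there is no such group. Nor can one argue that the sample is close to $\bar\Sigma$. When $n$ and $d$ are comparable, it lies at a distance of order $\sqrt d$ even in the Gaussian case.

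Without symmetry, the closest results that we know concern inverses and resolvents of $X_n$. Derezi\'nski, Liao, Dobriban and Mahoney \cite{DLDM} bound the bias of the rescaled inverse by $O(\sqrt d/n)$ in operator norm, on a likely event and when $n/d$ is large. Louart and Couillet \cite{Louart} and Chouard \cite{Chouard} estimate the expected resolvent of concentrated vectors away from the spectrum. The Fr\'echet mean involves $\log X_n$. To cover all $n\geq d$, one needs a Frobenius norm estimate of the expected resolvent that remains useful below the scale of the smallest eigenvalue.

We obtain it by writing the resolvent as the final value of a quotient of two martingales. The denominator is the expected characteristic polynomial used by Marcus, Spielman and Srivastava \cite{MSS}. The numerator is an expected adjugate matrix, as in \cite{DM}. The idea of following a resolvent while samples are added one by one is also borrowed, see \cite{SV}.

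Section \ref{sec:model} gives the assumptions, and section \ref{sec:geometry} reduces the problem to the study of $\E\log X_n$. The three main results are in section \ref{sec:main}. Theorem \ref{th:universal} places the Fr\'echet mean within $O(\sqrt d\log^2n/n)$ of $\bar\Sigma$. This tends to $0$ as $n\to\infty$, uniformly in $d\leq n$. Theorem \ref{th:sharp} gives the exact first order term for independent coordinates, and shows that the rate $\sqrt d/n$ cannot be improved. Theorem \ref{th:equality} contains the theorem of \cite{Chevallier} and provides converses to it.

\section{Sample covariance matrices}
\label{sec:model}

Let $K=\mathbb R$ or $\mathbb C$ and $n\geq d\geq2$. In the real case, Hermitian and unitary mean symmetric and orthogonal. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $M^\circ$ for the traceless part of $M$. Inequalities between Hermitian matrices refer to the positive semidefinite order.

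Let $Y$ be a random vector of $K^d$, not necessarily centered, such that $\Sigma=\E YY^*$ is invertible. Write $Y=G\xi$ with $GG^*=\Sigma$, so that $\E\xi\xi^*=I$. Given independent copies $\xi_1,\dots,\xi_n$ of $\xi$, put
$$S=\sum_{a=1}^n\xi_a\xi_a^*,\qquad X_n=GSG^*.$$
We use two conditions, with a constant $L\geq1$:
\begin{align}
\mathbb P(|u^*\xi|\leq r)&\leq Lr&&\text{for all unit vectors $u$ and all $r>0$},\tag{B}\label{B}\\
\big(\E|\xi^*M\xi-\tr M|^3\big)^{1/3}&\leq L\|M\|&&\text{for all Hermitian }M.\tag{Q}\label{Q}
\end{align}
They do not depend on the choice of $G$. Condition \eqref{B} is assumed throughout the paper.

Gaussian vectors satisfy both conditions with an absolute constant. Real vectors with independent centered coordinates satisfy them with a constant depending only on bounds for the densities and the sixth moments, by \cite{RV} and \cite[Lemma B.26]{BS}. Every centered log-concave vector of $\mathbb R^d$ satisfies them with $L=O(\sqrt{\log d})$. Indeed, the one-dimensional marginals of $\xi$ then have bounded densities, its Poincar\'e constant is $O(\log d)$ \cite{Klartag}, and the $L^2$ and $L^3$ norms of quadratic polynomials are equivalent \cite{CW}.

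\begin{lemma}
\label{lm:small}
The matrix $S$ is almost surely invertible, and for all $t>0$,
$$\E\|\log(S+tI)-\log S\|\leq\E\log\det(I+tS^{-1})\leq4Ld^2\sqrt t.$$
Moreover $\E\|\log S\|^2$ is finite, and is $O(n)$ for fixed $d$ and $L$.
\end{lemma}

\begin{proof}
For $a\leq d$, let $h_a$ be the distance from $\xi_a$ to the span of the other vectors among $\xi_1,\dots,\xi_d$. By \eqref{B} and independence, $\mathbb P(h_a\leq r)\leq Lr$. So the matrix with columns $\xi_1,\dots,\xi_d$ is invertible. The rows of its inverse have norms $1/h_a$, whence $\tr S^{-1}\leq\sum_{a\leq d}h_a^{-2}$.

The matrix $\log(S+tI)-\log S$ is positive, so its norm is at most its trace, which is $\log\det(I+tS^{-1})\leq d\sum_{a\leq d}\log(1+t/h_a^2)$. Each term of this sum has expectation at most $L\int_0^\infty\log(1+t/r^2)\,\mathrm dr\leq4L\sqrt t$. The last claim follows from $\log^2\lambda\leq C(\lambda+\lambda^{-1/4})$, $\E\tr S=nd$ and $\E h_a^{-1/2}\leq 1+L$.
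\end{proof}

\section{The geometry of $\mathcal S$}
\label{sec:geometry}

Let $\mathcal S$ be the set of positive definite matrices of determinant $1$. Put $\pi(X)=(\det X)^{-1/d}X$ and $\bar\Sigma=\pi(\Sigma)$, and observe that $\log\pi(X)=(\log X)^\circ$. The distance
$$\dist(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|$$
makes $\mathcal S$ a Hadamard manifold, see \cite{Bhatia}. A Fr\'echet mean of a random point $y$ is a minimizer of $x\mapsto\E\dist(x,y)^2$. The following lemma goes back to Karcher \cite{Karcher}.

\begin{lemma}
\label{lm:karcher}
If $\E\dist(I,y)^2<\infty$, then $y$ has a unique Fr\'echet mean $F$, and for all $x\in\mathcal S$,
$$\dist(F,x)\leq\|\E\log(x^{-1/2}yx^{-1/2})\|.$$
The right-hand side vanishes if and only if $x=F$.
\end{lemma}

\begin{proof}
The function $\frac12\E\dist(\cdot,y)^2$ is $1$-strongly convex along unit speed geodesics, and the right-hand side is the norm of its gradient at $x$. So it has a unique critical point $F$, which is its minimizer. Along the geodesic from $F$ to $x$, its derivative grows from $0$ to at least $\dist(F,x)$.
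\end{proof}

By Lemma \ref{lm:small}, $\pi(X_n)$ has a unique Fr\'echet mean, which we denote by $F_n$. The map $x\mapsto\pi(GxG^*)$ is an isometry, so we may take $G=I$ in all the proofs. In particular,
\begin{equation}
\label{eq:bn}
\dist(F_n,\bar\Sigma)\leq b_n:=\|(\E\log S)^\circ\|,\qquad\text{and}\qquad F_n=\bar\Sigma\iff b_n=0.
\end{equation}
Logarithms will be computed with the formula
\begin{equation}
\label{eq:log}
(\log(S+t_0I))^\circ=-\int_{t_0}^\infty\big((S+tI)^{-1}\big)^\circ\,\mathrm dt,\qquad t_0>0.
\end{equation}
The integrand has norm at most $\|S\|/t^2$, so expectation and integral can be exchanged.

\section{Properties of projective sample covariance matrices}
\label{sec:main}

The bound on $b_n$ rests on two lemmas, which describe the effect of adding one sample. The first one will show that a certain weight matrix stays spread over all directions. The second one bounds the bias created at each step in terms of this weight.

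For a positive definite matrix $A$, define $p_m=p_m(A)$ by
$$e^z\det(A+zI)=\sum_{m\geq0}p_m(A)z^m,$$
with $p_m=0$ for $m<0$. Gradients are taken for the inner product $\tr(MM')$ on Hermitian matrices. A determinant is affine in every direction of rank one. This fact and a differentiation in $z$ give
\begin{equation}
\label{eq:rankone}
p_m(A+vv^*)=p_m+v^*(\nabla p_m)v,\qquad p_m+\tr\nabla p_m=(m+1)p_{m+1}.
\end{equation}
Hence $\E p_m(A+\xi\xi^*)=(m+1)p_{m+1}(A)$. Differentiating this polynomial identity in $A$,
\begin{equation}
\label{eq:mart}
\E\,\nabla p_m(A+\xi\xi^*)=(m+1)\nabla p_{m+1}(A).
\end{equation}

Work in a basis where $A=\diag(\lambda_1,\dots,\lambda_d)$. Let $p_m^i$, and $p_m^{ij}$ for $i\ne j$, be the coefficients obtained when $\lambda_i$, respectively $\lambda_i$ and $\lambda_j$, are deleted from $A$. Then $\nabla p_m=\diag(p_m^i)$ and
\begin{equation}
\label{eq:rec}
p_m=\lambda_ip_m^i+p_{m-1}^i.
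\end{equation}
With $R=(A+zI)^{-1}$, the adjugate of $A+zI+vv^*$ equals $\det(A+zI)\,[(1+v^*Rv)R-Rvv^*R]$. So, for Hermitian $B$,
\begin{equation}
\label{eq:second}
\tr\big(B\,\nabla p_m(A+vv^*)\big)=\sum_ip_m^iB_{ii}+\sum_{i\neq j}p_m^{ij}\big(B_{ii}|v_j|^2-\bar v_iB_{ij}v_j\big).
\end{equation}

The sequence $(p_m)$ is the convolution of the log-concave sequences $(1/m!)$ and $(\lambda_i,1)$. Therefore $\ell_m:=p_m^2-p_{m-1}p_{m+1}\geq0$, and likewise $\ell_m^i\geq0$ and $\ell_m^{ij}\geq0$. Expanding with \eqref{eq:rec}, we find
\begin{align}
p_mp_m^i-p_{m+1}p_{m-1}^i&=\lambda_i\ell_m^i\geq0,&
p_m^ip_m^j-p_{m+1}p_{m-1}^{ij}&=\lambda_i\lambda_j\ell_m^{ij}\geq0,\label{eq:lc1}\\
p_mp_{m-1}^i-p_{m-1}p_m^i&=\ell_{m-1}^i\geq0,&
p_m^ip_m^j-p_mp_m^{ij}&=\ell_{m-1}^{ij}\geq0.\label{eq:lc2}
\end{align}

For $m\geq0$, define the positive definite matrices
$$D_m(A)=\frac{\nabla p_m}{p_m},\qquad P_m(A)=\frac{D_m(A)}{1+\tr D_m(A)}=\frac{\nabla p_m}{(m+1)p_{m+1}}.$$
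Note that $D_0(A)=A^{-1}$. By \eqref{eq:rankone} we have $(m+1)p_{m+1}^i\geq p_m^i$, so \eqref{eq:rec} gives
\begin{equation}
\label{eq:apriori}
D_m(A)\leq A^{-1},\qquad P_m(A)\leq(A+(m+1)I)^{-1},\qquad\tr P_m(A)\leq1.
\end{equation}
In the two lemmas $A$ is deterministic, \eqref{Q} is assumed, and
$$A'=A+\xi\xi^*,\qquad P=P_m(A),\qquad\eps=\xi^*P\xi-\tr P.$$
Thus $\E\eps=0$ and, by \eqref{eq:rankone},
\begin{equation}
\label{eq:eps}
p_m(A')=(m+1)p_{m+1}(A)\,(1+\eps)>0.
\end{equation}

\begin{lemma}
\label{lm:spread}
For $m\geq1$,
$$\E P_{m-1}(A')\leq\Big(1+\min\big(m^{-1},L^2m^{-3/2}\big)\Big)P.$$
\end{lemma}

\begin{proof}
Put $P'=P_{m-1}(A')$ and fix $u\in K^d$. Use \eqref{eq:second} with $B=uu^*$, then \eqref{eq:lc1}, then Lagrange's identity. For every $v\in K^d$,
\begin{align*}
p_{m+1}\,u^*\nabla p_{m-1}(A+vv^*)u
&=p_{m+1}\Big(\sum_ip_{m-1}^i|u_i|^2+\sum_{i<j}p_{m-1}^{ij}|u_iv_j-u_jv_i|^2\Big)\\
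&\leq p_m\sum_ip_m^i|u_i|^2+\sum_{i<j}p_m^ip_m^j|u_iv_j-u_jv_i|^2\\
&\leq\big(u^*(\nabla p_m)u\big)\,p_m(A+vv^*).
\end{align*}
This says that $mP'\leq(m+1)P$, whatever the value of $\xi$.

By \eqref{eq:eps}, $(1+\eps)P'=\nabla p_{m-1}(A')/(m(m+1)p_{m+1})$. This is an affine function of $\xi\xi^*$, with expectation $P$ by \eqref{eq:mart}. Hence
$$y=(1+\eps)\,u^*\Big(\frac{m+1}mP-P'\Big)u$$
has the form $y_0+\xi^*M\xi$, and $\E y=u^*Pu/m$. Since $y\geq0$ for every value of $\xi$ in $K^d$, we have $y_0\geq0$ and $M\geq0$. So $\|M\|\leq\tr M\leq\E y$, and \eqref{Q} gives $|\E\eps y|\leq L^2\|P\|\,\E y$. By \eqref{eq:apriori}, $\|P\|^2\leq\|P\|_{\op}\tr P\leq1/m$. As $1/(1+\eps)\geq\max(0,1-\eps)$, we obtain
$$\frac{m+1}m\,u^*Pu-\E\,u^*P'u=\E\frac y{1+\eps}\geq\max\Big(0,1-\frac{L^2}{\sqrt m}\Big)\frac{u^*Pu}m,$$
which is the claim.
\end{proof}

\begin{lemma}
\label{lm:step}
For $m\geq0$ and Hermitian $B$,
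$$\big|\E\tr BD_m(A')-\tr BD_{m+1}(A)\big|\leq5L^3\,\Theta,$$
where $\Theta=\|A^{-1}\|_{\op}\,\|P\|_{\op}\sqrt{\tr P\,\tr(B^2P)}$.
\end{lemma}

\begin{proof}
Write $D=D_m(A)=\diag(\delta_i)$, and set
$$T=\tr D,\qquad\beta=\tr(B^2D)=\sum_{i,j}\delta_j|B_{ij}|^2,\qquad\delta=\max_i\delta_i,\qquad\rho=\|A^{-1}\|_{\op}.$$
Then $\delta\leq\rho$ and $\Theta=\rho\delta\sqrt{T\beta}/(1+T)^2$. Put $N_{ij}=p_m^{ij}/p_m$ for $i\neq j$, $N_{ii}=0$, and $H_{ij}=\delta_i\delta_j-N_{ij}$. By \eqref{eq:lc2}, both $N_{ij}$ and $H_{ij}$ lie in $[0,\delta_i\delta_j]$. Formula \eqref{eq:second} can be rewritten as
\begin{equation}
\label{eq:W}
\tr BD_m(A')=\tr BD-\frac{\xi^*W\xi}{1+\xi^*D\xi},
\end{equation}
where $W_{ii}=\sum_jH_{ij}B_{jj}$ and $W_{ij}=N_{ij}B_{ij}$ for $i\neq j$.

We first estimate $W$. By \eqref{eq:rec} and \eqref{eq:rankone}, $\sum_j\lambda_jp_m^j=(d-m)p_m+p_{m-1}$. Use this identity, its version with $\lambda_i$ deleted, and \eqref{eq:lc2}:
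$$\sum_j\lambda_jH_{ij}=\delta_i\Big(1+\frac{p_{m-1}}{p_m}-\frac{p_{m-1}^i}{p_m^i}\Big)\leq\delta_i.$$
Hence $\sum_jH_{ij}\leq\rho\delta_i$. By the Cauchy--Schwarz inequality,
$$W_{ii}^2\leq\rho\delta_i\sum_jH_{ij}B_{jj}^2\leq\rho\delta_i^2\beta.$$
Summing the first of these inequalities gives $\sum_iW_{ii}^2\leq\rho^2\delta\sum_j\delta_jB_{jj}^2$. We also have $|\tr W|\leq\rho\sum_j\delta_j|B_{jj}|$, and $|W_{ij}|\leq\delta_i\delta_j|B_{ij}|$ for $i\neq j$. Therefore
\begin{equation}
\label{eq:Wbounds}
\|W\|\leq\rho\sqrt{\delta\beta},\qquad|\tr W|\leq\rho\sqrt{T\beta},\qquad\|D^{-1/2}WD^{-1/2}\|_{\op}\leq2\sqrt{\rho\beta}.
\end{equation}
In the last bound, the diagonal part is estimated in operator norm and the off-diagonal part in Frobenius norm.

By \eqref{eq:mart} and \eqref{eq:eps}, $\E[(1+\eps)D_m(A')]=D_{m+1}(A)$. The fraction in \eqref{eq:W} equals $w/(1+\eps)$, where $w=\xi^*W\xi/(1+T)$. So the difference to be bounded is
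$$-\E\big[\eps\tr BD_m(A')\big]=\E\frac{\eps w}{1+\eps}=\E\eps w-\E\eps^2w+\E\frac{\eps^3w}{1+\eps}.$$
We have $\|P\|\leq\sqrt{\delta T}/(1+T)\leq1$. By \eqref{Q}, H\"older's inequality and \eqref{eq:Wbounds},
\begin{align*}
|\E\eps w|&\leq\frac{L^2\|P\|\|W\|}{1+T}\leq L^2\Theta,\\
|\E\eps^2w|&\leq\frac{L^2\|P\|^2\,(L\|W\|+|\tr W|)}{1+T}\leq2L^3\Theta,\\
\Big|\E\frac{\eps^3w}{1+\eps}\Big|&\leq2\sqrt{\rho\beta}\,L^3\|P\|^3\leq2L^3\Theta.
\end{align*}
Adding the three bounds proves the lemma.
\end{proof}

\subsection{Fr\'echet means}

\begin{theorem}
\label{th:universal}
Assume \eqref{B} and \eqref{Q}. There are an absolute constant $C$ and a constant $C_L$ depending only on $L$ such that
\begin{align*}
\dist(F_n,\bar\Sigma)&\leq CL^7\,\frac{\sqrt d\,\log^2n}{n}&&\text{for all }n\geq d,\\
\dist(F_n,\bar\Sigma)&\leq C_L\,\frac{\sqrt d}{n}&&\text{for all }n\geq C_Ld.
\end{align*}
The same bounds hold for $b_n$.
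\end{theorem}

\begin{proof}
By \eqref{eq:bn} it is enough to bound $b_n$. Lemma \ref{lm:small} and \eqref{eq:log}, with $t_0=n^{-6}$, give
\begin{equation}
\label{eq:reduction}
b_n\leq\frac{4L}n+\int_{n^{-6}}^\infty\big\|(\E(S+tI)^{-1})^\circ\big\|\,\mathrm dt.
\end{equation}
Fix $t>0$ and a traceless Hermitian matrix $B$ with $\|B\|=1$.

\emph{First bound.} Let $A_a=tI+\sum_{b\leq a}\xi_b\xi_b^*$ for $0\leq a\leq n$, and $P^{(a)}=P_{n-a-1}(A_a)$ for $a<n$. By \eqref{eq:apriori}, $P^{(0)}\leq I/n$. With $m_0=\lceil L^4\rceil$,
$$\prod_{m\geq1}\Big(1+\min\big(m^{-1},L^2m^{-3/2}\big)\Big)\leq(m_0+1)\,e^{2L^2/\sqrt{m_0}}\leq23L^4.$$
Applying Lemma \ref{lm:spread} conditionally at each step, we get $\E P^{(a)}\leq23L^4I/n$ for all $a<n$. By the Cauchy--Schwarz inequality,
$$\E\sqrt{\tr P^{(a)}\,\tr(B^2P^{(a)})}\leq23L^4\,\frac{\sqrt d}n.$$

Now follow the quantity $\E\tr BD_{n-a}(A_a)$. It vanishes for $a=0$, because $D_n(tI)$ is a scalar matrix. For $a=n$ it equals $\E\tr B(S+tI)^{-1}$. Its increment from $a$ to $a+1$ is bounded by Lemma \ref{lm:step}, applied conditionally on $A_a$ with $m=n-a-1$. There $\|A_a^{-1}\|_{\op}\leq1/t$, and $\|P^{(a)}\|_{\op}\leq1/(t+n-a)$ by \eqref{eq:apriori}. Sum over $a$ and take the supremum over $B$:
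$$\big\|(\E(S+tI)^{-1})^\circ\big\|\leq115L^7\,\frac{\sqrt d}n\sum_{l=1}^n\frac1{t(t+l)}.$$
Since $\int_{n^{-6}}^\infty\frac{\mathrm dt}{t(t+l)}=\frac1l\log(1+ln^6)$, the first bound follows from \eqref{eq:reduction}.

\emph{Second bound.} We use the following theorem of Oliveira \cite{Oliveira}. Let $\zeta_1,\dots,\zeta_k$ be independent copies of a vector $\zeta\in\mathbb R^q$ such that $\E\zeta\zeta^T=I$ and $\E(u^T\zeta)^4\leq h^2$ for all unit $u$. Then, with probability at least $1-\alpha$, the smallest eigenvalue of $\frac1k\sum_a\zeta_a\zeta_a^T$ is at least $1-C_0h\sqrt{(q+2\log(2/\alpha))/k}$, where $C_0$ is an absolute constant.

Condition \eqref{Q} gives $\E|u^*\xi|^4\leq1+L^2$. In the real case take $\zeta=\xi$. In the complex case take $\zeta=\sqrt2\,\omega\xi\in\mathbb R^{2d}$, with $\omega$ an independent uniform phase, and note that $(u^T\zeta)^2\leq2|u^*\xi|^2$. Take $\alpha=n^{-14}$. If $n\geq C_Ld$, a sum of $\lfloor n/2\rfloor$ independent copies of $\xi\xi^*$ is then at least $\frac n{12}I$, except with probability $n^{-14}$. Enlarging $L$, we may assume that standard Gaussian vectors also satisfy \eqref{Q}, so the same holds for them.

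Replace $\xi_1,\dots,\xi_n$ by standard Gaussian vectors, one at a time. At a given step, let $A$ be $tI$ plus the contribution of the other $n-1$ vectors. At least $\lfloor n/2\rfloor$ of them have the same law. Apply Lemma \ref{lm:step} with $m=0$ to the old vector and to the new one. The term $D_1(A)$ is the same for both, and $\Theta\leq\sqrt d\,\|A^{-1}\|_{\op}^3$. So this step changes $\E\tr B(S+tI)^{-1}$ by at most
$$10L^3\sqrt d\,\big((t+n/12)^{-3}+n^{-14}t^{-3}\big).$$
After $n$ steps the expectation is $0$, by unitary invariance. Inserting $n$ times this bound in \eqref{eq:reduction} gives $b_n\leq C_L\sqrt d/n$.
\end{proof}

The proof of the first bound does not use that the $\xi_a$ have the same law. It applies to all independent vectors that have second moment $I$ and satisfy \eqref{B} and \eqref{Q}.

The theorem also bears on estimation, a question raised at the end of \cite{Chevallier}. Let $\widehat F$ be the empirical Fr\'echet mean of $N$ independent copies of $\pi(X_n)$. Lemma \ref{lm:karcher}, applied to the empirical measure, gives
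$$\E\dist(\widehat F,\bar\Sigma)^2\leq\frac1N\,\E\dist(\pi(X_n),\bar\Sigma)^2+b_n^2.$$

\subsection{The leading term for independent coordinates}

Write $\xi(1),\dots,\xi(d)$ for the coordinates of $\xi$. Put $\kappa_i=\E|\xi(i)|^4$ and $\kappa=\diag(\kappa_i)$. For $0\leq\gamma\leq1$, define
$$c(\gamma)=\int_0^1w\,\frac{1-\gamma w^2}{1-\gamma w}\,\mathrm dw\Big/\int_0^1\frac{1-\gamma w^2}{1-\gamma w}\,\mathrm dw.$$
This function is continuous and positive, with $c(0)=1/2$ and $c(1)=5/9$.

\begin{theorem}
\label{th:sharp}
Fix $L$ and $\eta>0$. Suppose that $\xi$ satisfies \eqref{B} and has independent centered coordinates with $\E|\xi(i)|^{10}\leq L$. If $K=\mathbb C$, suppose also that $\E\,\xi(i)^2=0$. Then, as $n\to\infty$, uniformly in $2\leq d\leq(1-\eta)n$ and in the law of $\xi$,
$$\dist\Big(F_n,\ \pi\big(G\,e^{-c(d/n)\kappa^\circ/n}\,G^*\big)\Big)=o\Big(\frac{\sqrt d}n\Big).$$
In particular, $\dist(F_n,\bar\Sigma)=c(d/n)\|\kappa^\circ\|/n+o(\sqrt d/n)$.
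\end{theorem}

\begin{proof}
The proof is a resolvent expansion of the kind found in \cite{BS}. Constants depend only on $L$ and $\eta$. We use Lemma B.26 of \cite{BS} in the following form: if $x$ has independent centered entries with variance $1$ and tenth moments at most $L$, then for every square matrix $M$,
\begin{equation}
\label{eq:BS}
\E|x^*Mx-\tr M|^5\leq C\|M\|^5.
\end{equation}

Put $\gamma=d/n$ and $s=\diag(s_i)=c(\gamma)\kappa^\circ/n$, so that $s_i=O(1/n)$. Let $Z$ be the $d\times n$ matrix with columns $n^{-1/2}e^{s/2}\xi_a$. By Lemma \ref{lm:karcher} at $x=e^{-s}$, we must prove that $\|(\E\log ZZ^*)^\circ\|=o(\sqrt d/n)$. Let $t_0=n^{-9}$ and $\Lambda=\E\log(ZZ^*+t_0I)$. By Lemma \ref{lm:small},
$$\|\Lambda-\E\log ZZ^*\|\leq\E\log\det(I+Cnt_0S^{-1})=O(n^{-2}).$$
It is therefore enough to show that, uniformly in $i\neq j$,
\begin{equation}
\label{eq:goal}
\Lambda_{ij}=O(n^{-2}),\qquad\Lambda_{ii}-\Lambda_{jj}=o(n^{-1}).
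\end{equation}

Let $U$ consist of the rows $i,j$ of $Z$, and $V$ of the other rows. Set
$$\Pi=t(V^*V+tI)^{-1},\qquad\theta=\tfrac1n\tr\Pi,\qquad\Delta=U\Pi U^*-\theta I_2.$$
The matrix $\Pi$ is independent of $U$ and satisfies $0\leq\Pi\leq I$. It has the eigenvalue $1$ at least $n-d$ times, so $\eta\leq\theta\leq1$. By the Schur complement formula, the $\{i,j\}$ block of $(ZZ^*+tI)^{-1}$ is
\begin{equation}
\label{eq:block}
(tI_2+U\Pi U^*)^{-1}=\sum_{l=0}^3\frac{(-\Delta)^l}{(t+\theta)^{l+1}}+\frac{\Delta^4\,(tI_2+U\Pi U^*)^{-1}}{(t+\theta)^4}.
\end{equation}
Let $\E'$ denote expectation given $V$. By \eqref{eq:BS}, $\E'\|\Delta\|^5\leq Cn^{-5/2}$. The inverse in \eqref{eq:block} has operator norm at most $1/t$, and at most $2/\eta$ when $\|\Delta\|\leq\eta/2$. So the expected norm of the last term is at most $C(1+t)^{-4}(n^{-2}+n^{-5/2}/t)$. Its integral over $t\geq t_0$ is $O(n^{-2})$.

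We claim that, uniformly in $t$ and $V$,
\begin{align*}
\E'\Delta&=\theta\diag(s_i,s_j)+O(n^{-2}),\\
\E'\Delta^2&=\Big(n^{-2}\sum_a\Pi_{aa}^2\Big)\diag(\kappa_i,\kappa_j)+\text{a scalar matrix}+O(n^{-2}),\\
\E'\Delta^3&=O(n^{-2}).
\end{align*}
The first formula is immediate. The centered part of $\Delta$ has size $O(n^{-1/2})$ in $L^5$, so replacing $s$ by $0$ changes $\E'\Delta^2$ and $\E'\Delta^3$ by $O(n^{-2})$. We check the other two formulas with $s=0$.

The entry $\Delta_{12}$ is real linear in each of two independent centered rows, hence $\E'(\Delta_{11}+\Delta_{22})\Delta_{12}=0$. The term $\E'|\Delta_{12}|^2$ occurs in both diagonal entries of $\E'\Delta^2$. Finally, $n^2\E'\Delta_{11}^2=(\kappa_i-1)\sum_a\Pi_{aa}^2+\nu\sum_{a\neq b}|\Pi_{ab}|^2$, with $\nu=2$ if $K=\mathbb R$ and $\nu=1$ if $K=\mathbb C$. This proves the second formula.

The entries of $n^3\E'\Delta^3$ are sums of four joint cumulants of three quadratic forms in $2n$ independent centered variables. The matrices of these forms have operator norm at most $1$. Expand such a cumulant in the cumulants of the variables. The terms are indexed by connected multigraphs with three edges and all degrees at least $2$. Each vertex carries a free summation index and a bounded weight, and each edge carries a matrix entry. There are four cases.
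\begin{itemize}
\item One vertex gives a sum of $2n$ bounded terms.
\item Two vertices joined by one edge give a bilinear form evaluated at two vectors with bounded entries.
\item Two vertices joined by several edges give at most a constant times a product of two Frobenius norms.
\item Three vertices form a triangle, and give the trace of a matrix of bounded operator norm.
\end{itemize}
Each contribution is $O(n)$, which proves the third formula.

Insert these formulas in \eqref{eq:block}, and apply \eqref{eq:log} to $ZZ^*$. We get $\Lambda_{ij}=O(n^{-2})$ and
$$\Lambda_{ii}-\Lambda_{jj}=\frac{\kappa_i-\kappa_j}n\big(c(\gamma)J_1-J_2\big)+O(n^{-2}),$$
where
$$J_1=\E\int_{t_0}^\infty\frac{\theta\,\mathrm dt}{(t+\theta)^2},\qquad J_2=\E\int_{t_0}^\infty\frac{n^{-1}\sum_a\Pi_{aa}^2}{(t+\theta)^3}\,\mathrm dt.$$

It remains to show that $c(\gamma)J_1-J_2\to0$. By passing to subsequences, we may assume that $d/n$ converges, and we now write $\gamma$ for its limit. Fix $t>0$, let $v_a$ be the columns of $V$, and put $\tau=\frac1n\tr(VV^*+tI)^{-1}$. We have
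$$\Pi_{aa}^{-1}=1+v_a^*(VV^*-v_av_a^*+tI)^{-1}v_a,\qquad t\tau=\theta-1+(d-2)/n.$$
Removing one column changes the trace of the resolvent by at most $1/t$. So \eqref{eq:BS} gives $\Pi_{aa}-(1+\tau)^{-1}\to0$ in $L^2$, uniformly in $a$. Averaging over $a$, we get $\Pi_{aa}-\theta\to0$ and $\theta^2+(t-1+\gamma)\theta-t\to0$ in $L^2$. Hence $\theta$ converges to the unique positive root $\vartheta(t)$ of this quadratic, which is the Marchenko--Pastur equation.

In the variable $w=\vartheta/(t+\vartheta)\in(0,1)$, we have $\vartheta=1-\gamma w$ and
$$t=\frac{(1-w)(1-\gamma w)}w,\qquad\frac{\vartheta\,\mathrm dt}{(t+\vartheta)^2}=-\frac{1-\gamma w^2}{1-\gamma w}\,\mathrm dw.$$
By dominated convergence, $J_2$ and $J_1$ tend to the numerator and to the denominator of $c(\gamma)$. This proves \eqref{eq:goal}.
\end{proof}

For example, let $\lfloor d/2\rfloor$ coordinates be Gaussian, and let the others be uniform on an interval, or on a disc if $K=\mathbb C$. Then \eqref{B} and \eqref{Q} hold with an absolute constant, and $\|\kappa^\circ\|$ is of order $\sqrt d$. So the second bound of Theorem \ref{th:universal} is optimal. The first one is optimal up to the logarithms throughout the range $d\leq(1-\eta)n$.

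\subsection{Cases of equality}

Call a group $\Gamma$ of unitary matrices irreducible if every Hermitian matrix that commutes with it is scalar. The whole unitary group and the group of signed permutations are irreducible. Part (a) of the next lemma is the symmetry argument of \cite{Chevallier}. Part (b) will allow us to reverse it, one moment at a time.

\begin{lemma}
\label{lm:moments}
Let $\Gamma$ be irreducible.
\begin{itemize}
\item[(a)] If the law of $\xi\xi^*$ is invariant under conjugation by $\Gamma$, then $F_n=\bar\Sigma$ for all $n\geq d$.
\item[(b)] Let $r\geq2$. Suppose that $\xi$ has moments of all orders, that $\E(\xi\xi^*)^{\otimes j}$ is $\Gamma$-invariant for $j<r$, and that $F_n=\bar\Sigma$ for infinitely many $n$. Then $\E|\xi|^{2r-2}\xi\xi^*$ is scalar.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), $\E\log S$ commutes with $\Gamma$, so $b_n=0$. For (b), by \eqref{eq:bn} it suffices to prove that, for a fixed law,
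\begin{equation}
\label{eq:expansion}
(\E\log S)^\circ=\frac{(-1)^{r-1}}{r\,n^{r-1}}\big(\E|\xi|^{2r-2}\xi\xi^*\big)^\circ+O(n^{-r}).
\end{equation}
Let $\Delta=S/n-I$. For every $q$ we have $\E\|\Delta\|^q=O(n^{-q/2})$, so $\mathbb P(\|\Delta\|>1/2)$ decays faster than any power of $n$. On that event use the Cauchy--Schwarz inequality and Lemma \ref{lm:small}. On its complement use Taylor's formula. This yields
$$\E\log(S/n)=\sum_{l=2}^{2r-1}\frac{(-1)^{l-1}}l\,\E\Delta^l+O(n^{-r}).$$

By the moment--cumulant formula, $\E\Delta^l$ is a sum over the partitions $\sigma$ of $\{1,\dots,l\}$ without singletons. The term of $\sigma$ is $n^{|\sigma|-l}$ times a contraction of cumulant tensors of $\xi\xi^*$, one for each block. If all blocks have size less than $r$, this term commutes with $\Gamma$, and its Hermitian part is scalar. Otherwise $l-|\sigma|\geq r-1$, with equality only when $l=r$ and $\sigma$ has one block. The cumulant of order $r$ differs from $\E(\xi\xi^*)^{\otimes r}$ by products of lower moments, which are invariant. The contraction of $\E(\xi\xi^*)^{\otimes r}$ is $\E(\xi\xi^*)^r=\E|\xi|^{2r-2}\xi\xi^*$. This proves \eqref{eq:expansion}.
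\end{proof}

Let $\omega$ be uniform on the scalars of modulus one in $K$, and independent of $\xi$. The matrix $X_n$ cannot distinguish $Y$ from $\omega Y$. We say that $Y$ is \emph{elliptical up to a phase} if the law of $\omega\xi$ is invariant under all unitary matrices.

\beg{}in{theorem}
\label{th:equality}
Suppose that $\E e^{\alpha|Y|}<\infty$ for some $\alpha>0$.
\begin{itemize}
\item[(i)] If $Y$ is elliptical up to a phase, then for every $k\geq2$, every $k\times d$ matrix $A$ of rank $k$ and every $n\geq k$, the Fr\'echet mean of $\pi(AX_nA^*)$ is $\pi(A\Sigma A^*)$. Conversely, fix $k$ with $2\leq k<d$. If for each such $A$ this equality holds for infinitely many $n$, then $Y$ is elliptical up to a phase.
\item[(ii)] Let $K=\mathbb R$ and let $\xi$ have independent coordinates. If the $|\xi(i)|$ all have the same law and at most one $\xi(i)$ is not symmetric, then $F_n=\bar\Sigma$ for all $n\geq d$. Otherwise $F_n\neq\bar\Sigma$ for all large $n$.
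\end{itemize}
\end{theorem}

\begin{proof}
(i) Up to an invertible map, $AY$ is the orthogonal projection $\xi_E$ of $\xi$ on a subspace $E$ of dimension $k$, and every such subspace occurs. The vector $\xi_E$ has second moment $I_E$ and satisfies \eqref{B}. So the direct statement is Lemma \ref{lm:moments}(a).

For the converse, we show by induction on $r$ that $f_r(u)=\E|u^*\xi|^{2r}$ is constant on the unit sphere. By polarization, this is equivalent to the unitary invariance of $\E(\xi\xi^*)^{\otimes r}$. It holds for $r=1$. If it holds at all orders below $r$, Lemma \ref{lm:moments}(b) shows that $\E|\xi_E|^{2r-2}\xi_E\xi_E^*$ is scalar on $E$, for every $E$.

Let $u$ be uniform on the unit sphere of $E$. For $v\in E$, the mean of $|u^*v|^{2r}uu^*$ is, by invariance, a fixed linear combination of $|v|^{2r}I_E$ and $|v|^{2r-2}vv^*$. Hence $f=f_r$ has the following property:
\begin{equation}
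\label{eq:sections}
\E_u\,f(u)\,uu^*\text{ is scalar on $E$, for every subspace $E$ of dimension $k$.}
\end{equation}

This property is linear in $f$ and is preserved by unitary changes of variable. Fix a unit vector $e$, and average $f_r$ over the unitary maps that fix $e$. The result still satisfies \eqref{eq:sections}. On the sphere it has the form $g(|e^*u|^2)$, for a polynomial $g(x)=\sum_lg_lx^l$.

Since $k<d$, for any $x\in(0,1)$ we can choose $E$ so that the projection of $e$ on $E$ is $\sqrt x\,v$ with $|v|=1$. Put $y=|v^*u|^2$. Its law does not depend on $x$, and $\E y=1/k$. Then \eqref{eq:sections} gives
$$0=\E\,g(xy)(y-1/k)=\sum_{l\geq1}g_l\,x^l\operatorname{Cov}(y^l,y).$$
All these covariances are positive because $k\geq2$. So $g$ is constant, and $f_r(e)=g(1)$ equals the mean of $f_r$ on the sphere. As $e$ is arbitrary, the induction is complete. All moments of $\omega\xi$ are thus unitarily invariant. By the exponential moment assumption, so is its law.

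(ii) Under the stated condition, $\omega\xi$ has independent symmetric coordinates with a common law. Lemma \ref{lm:moments}(a) then applies to the group $\Gamma$ of signed permutations.

Conversely, suppose that $F_n=\bar\Sigma$ for infinitely many $n$, and write $\mu_a^i=\E\,\xi(i)^a$. We show by induction on $r$ that, for $i\neq j$,
\begin{equation}
\label{eq:ind}
\mu_a^i=\mu_a^j\quad(a\text{ even},\ a\leq2r),\qquad\mu_a^i\mu_b^j=0\quad(a,b\text{ odd},\ a+b\leq2r).
\end{equation}
For $r=1$ this is $\E\xi\xi^*=I$. Assume it for $r-1$. A monomial of even degree with an odd exponent has at least two odd exponents. So all joint moments of even order less than $2r$ are $\Gamma$-invariant. By Lemma \ref{lm:moments}(b), $M=\E|\xi|^{2r-2}\xi\xi^*$ is scalar. Expanding and using the induction hypothesis,
$$0=M_{ii}-M_{jj}=\mu_{2r}^i-\mu_{2r}^j,\qquad0=M_{ij}=\sum_{l=0}^{r-1}\binom{r-1}l\mu_{2l+1}^i\,\mu_{2r-2l-1}^j.$$
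If the terms with indices $l<l'$ were both nonzero, then $\mu_{2l+1}^i\mu_{2r-2l'-1}^j\neq0$, against the induction hypothesis. So at most one term is nonzero, and therefore none is. This proves \eqref{eq:ind}.

The even moments thus agree, and at most one coordinate has a nonzero odd moment. Since the laws are determined by their moments, the conclusion follows.
\end{proof}

The exponential moment is used only in the converses. Taking $Y$ Gaussian and $A=I$ in (i) gives back Theorem 1 of \cite{Chevallier}.

\section{Conclusion}

The exact identity between the Fr\'echet mean and the normalized covariance depends on symmetry, and in the two settings of Theorem \ref{th:equality} it forces symmetry. Its approximate form needs none, and holds down to $n=d$. Two questions are left open. We do not know whether the logarithms in Theorem \ref{th:universal} are necessary for $d\leq n\leq C_Ld$. We also do not know whether Theorem \ref{th:sharp} extends to square samples, where the constant would be $c(1)=5/9$.

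\end{document}
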